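# Ordering the conditional dependence between sets of vertices in singly connected Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Richardson showed that, in a singly connected Gaussian DAG, certain pairs of conditioning sets order the squared partial correlation of two vertices whatever the parameter values. We replace the two vertices by arbitrary sets, which may be joined by many interacting d-connecting paths. We give a graphical condition that is necessary and sufficient for their mutual information under one conditioning set never to exceed that under another. The condition counts disjoint directed paths and can be checked in linear time. It says that the comparison is decided by the degenerate models in which every coefficient and error variance is 0 or 1. The corresponding statement is false for inequalities with three terms, and for multiply connected DAGs.

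## 1 Introduction

The d-separation criterion tells us when two sets of variables are conditionally independent, but not how strongly they depend on each other otherwise. Chaudhuri and Richardson [2] showed that the graph carries some of this information too. For two vertices $a,c$ of a singly connected Gaussian DAG they defined an ordering $\prec$ of conditioning sets by proximity to the path from $a$ to $c$. Their main theorem is that $S\prec T$ implies $\rho^2_{ac|S}\le\rho^2_{ac|T}$, and they suggested that a richer ordering might exist.

Chaudhuri [1] gave more general sufficient conditions and proved them complete for undirected trees. There are related results on regression coefficients [3], on the factorization of partial covariances [10], and on when one small partial correlation forces another to be small [5]. These results concern the association of one vertex with another. For discrete variables such orderings can fail [4].

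Here we treat the dependence between two *sets* $A$ and $C$. In a tree without colliders, the conditional mutual information is the measure of the random walk loops that meet $A$ and $C$ and avoid the conditioning set, by the determinant formulas in [7]. Conditioning can then only reduce it. With colliders, one vertex may strengthen some paths and weaken others, and members of $A$ and $C$ themselves open and block paths. The answer is not determined by the answers for pairs of vertices. Nor can it be found by changing the conditioning set one vertex at a time.

Theorem 1 identifies all the comparisons that hold, for arbitrary $A$, $C$, $S$ and $T$. Its ordering contains $\prec$ and cannot be enlarged. Theorem 2 decides the ordering in linear time.

Section 2 fixes notation and Section 3 treats a single conditioning vertex. Section 4 defines the ordering and Section 5 collects facts about singly connected DAGs. The main theorems are in Section 6. Section 7 shows their limits and Section 8 concludes. The lemmas of Section 3 are proved in the Appendix.

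## 2 Initial definitions

Let $G$ be a DAG on $V$ whose skeleton is a forest. A *source* has no parents, a *sink* has no children, and a *leaf* has one neighbour. The set $\operatorname{an}(U)$ of ancestors of $U$ includes $U$. We often write unions of vertex sets by juxtaposition.

A *Gaussian model* on $G$ is given by
$$X_v=\sum_{p\to v}b_{vp}X_p+\epsilon_v,$$
with independent errors $\epsilon_v\sim N(0,\tau_v)$, $\tau_v>0$. By continuity it makes no difference to our inequalities whether zero coefficients are allowed. Since the skeleton is a forest, non-zero coefficients can all be made equal to 1 by rescaling the variables. We do so whenever we prove an inequality.

A *triple* $q=(A,C\mid S)$ consists of three disjoint, possibly empty, sets of vertices. Its conditional mutual information is
$$I(q)=\frac12\log\frac{\det\Sigma_{AS}\,\det\Sigma_{CS}}{\det\Sigma_S\,\det\Sigma_{ACS}}=-\frac12\sum_i\log(1-\rho_i^2).$$
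Here $\Sigma_U$ is the covariance matrix of $X_U$, and the $\rho_i$ are the partial canonical correlations. For single vertices, $I(q)$ is an increasing function of $\rho^2_{ac|S}$.

Let $w\notin ACS$ and put $\sigma(U)=\operatorname{Var}(X_w\mid X_{US})$. Then
$$I(A,C\mid Sw)-I(A,C\mid S)=\frac12\log\frac{\sigma(A)\sigma(C)}{\sigma(\emptyset)\sigma(AC)},\tag{1}$$
$$I(Aw,C\mid S)-I(A,C\mid S)=\frac12\log\frac{\sigma(A)}{\sigma(AC)}.\tag{2}$$
If $A$ and $C$ are partitioned into sets $A_j$ and $C_j$, the chain rule gives
$$I(A,C\mid T)\ge\sum_jI(A_j,C_j\mid TE_j),\qquad E_j=\bigcup_{i<j}A_iC_i.\tag{3}$$

The *factor graph* $\Theta$ has as nodes the vertices of $G$ and one *equation node* $e_v$ for each $v$, joined to $v$ and to the parents of $v$. It is again a forest. The word "vertex" always means a vertex of $G$.

Let $P$ be a subtree of $\Theta$ whose leaves are vertices. A *collider of $P$* is a vertex $v\notin P$ with $e_v\in P$. We call $P$ *$U$-supported* if all its colliders lie in $\operatorname{an}(U)$. The d-connecting paths given $Z$ correspond to the $Z$-supported paths of $\Theta$ that avoid $Z$. Thus $I(x,C\mid Z)>0$ requires such a path from $x$ to $C$, and we may stop it at its first vertex in $C$.

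## 3 Canonical cases

Fix a triple $(A,C\mid Z)$ and a vertex $z$ outside it. Let $P$ be the union of the paths in $\Theta$ from $z$ to some $a\in A$ and to some $c\in C$.

- $P$ is a *fork at $z$* if the last common node of the two paths is a vertex, $P$ avoids $Z$, and $P$ is $Z$-supported.
- $P$ is a *junction at $z$* if the last common node is an equation node, $a$ and $c$ are the only vertices of $P$ in $ACZ$, and $P$ is $ACZ$-supported.

The two kinds of common node correspond to the classes $\mathbb Z_{nc}$ and $\mathbb Z_c$ of [2].

**Lemma 3.1.** *If there is no fork at $z$, then $I(A,C\mid Zz)\ge I(A,C\mid Z)$.*

**Lemma 3.2.** *If there is no junction at $z$, then $I(A,C\mid Zz)\le I(A,C\mid Z)$.*

Two examples show why sets require further ideas.

**Example 1.** In $s\to c_1\leftarrow u\to c_2\leftarrow a$, conditioning on $s$ changes neither $\rho_{ac_1}$ nor $\rho_{ac_2}$. Nevertheless it strictly increases the information between $a$ and $\{c_1,c_2\}$.

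**Example 2.** In $a_2\to c_2\to s\leftarrow t\to c_1\leftarrow a_1$, take $A=\{a_1,a_2\}$ and $C=\{c_1,c_2\}$. By the chain rule and the two lemmas,
$$I(A,C\mid s)=I(a_2,c_2\mid s)+I(a_1,c_1\mid c_2s)\le I(a_2,c_2\mid\emptyset)+I(a_1,c_1\mid t)=I(A,C\mid t).$$
We shall see, however, that each of $I(A,C\mid\emptyset)$ and $I(A,C\mid st)$ can be smaller than $I(A,C\mid s)$. So neither deleting $s$ nor adding $t$ is a valid first step from $\{s\}$ to $\{t\}$.

## 4 An ordering on conditioning sets

A *test* $K$ is a choice of some edges of $G$, called *retained*, and of a set $N$ of vertices, called *noisy*. Take linearly independent vectors $\xi_v$ and define
$$Y_v=\sum_{p\to v\text{ retained}}Y_p+\mathbf 1(v\in N)\,\xi_v.$$
Let $r_K(U)$ be the dimension of the span of $Y_U$. For $q=(A,C\mid S)$ put
$$m_K(q)=r_K(AS)+r_K(CS)-r_K(S)-r_K(ACS).$$

These are graphical quantities: $r_K(U)$ is the largest number of vertex-disjoint directed paths from $N$ to $U$ along retained edges, paths of length zero included. Indeed, by Lindström's lemma [8], each minor of the matrix expressing the $Y_v$ in the $\xi_v$ is a signed count of such path systems. In a forest there is at most one system with given initial and final sets, so nothing cancels.

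The number $m_K(q)$ is the dimension of the intersection of the spans of $Y_A$ and $Y_C$ modulo $Y_S$. It is non-negative and obeys the chain rule. It is additive over the connected components formed by the retained edges. Identities (1) and (2) hold for $m_K$ with $\frac12\log\sigma(U)$ replaced by
$$\delta(U)=r_K(USw)-r_K(US)\in\{0,1\}.$$

**Definition.** Write $q\preceq q'$ if $m_K(q)\le m_K(q')$ for every test $K$.

For fixed $A$ and $C$ this is a preorder on conditioning sets. In Example 2, retain all edges. With $N=\{c_2,t,a_1\}$ we get $m_K=1$ given $s$ and $m_K=0$ given $\emptyset$. With $N=\{a_2,t\}$ we get $m_K=1$ given $s$ and $m_K=0$ given $st$. The next lemma converts these values into the counterexamples promised there. It uses the rank argument by which ratios of principal minors are shown to be unbounded in [6].

**Lemma 4.1.** *For each test $K$ there are Gaussian models, indexed by $\varepsilon\downarrow0$, in which every triple satisfies*
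$$I(q)=\tfrac12m_K(q)\log(1/\varepsilon)+O(1).$$

*Proof.* Give retained edges coefficient 1 and other edges coefficient 0. Put $\tau_v=1$ on $N$ and $\tau_v=\varepsilon$ elsewhere. Write $X=M\epsilon$, with $M$ invertible. The Cauchy–Binet formula gives
$$\det\Sigma_U=\sum_{|J|=|U|}(\det M_{U,J})^2\varepsilon^{|J\setminus N|}.$$
The smallest exponent that occurs is $|U|-\operatorname{rank}M_{U,N}=|U|-r_K(U)$. □

## 5 Facts about singly connected DAGs

**Lemma 5.1.** *Let $H$ be a connected subgraph of $G$ and let $W$ be a set of vertices outside $H$. Attach a new leaf child to each $p\in H$ that has a child in $\operatorname{an}(W)\setminus H$. Then the covariance of $X_H$ given $X_W$ equals its covariance, given the new leaves, in a Gaussian model on the enlarged $H$. Only the error variances of vertices with a parent outside $H$ are altered. A leaf attached to a source of $H$ may be omitted if the variance of that source is altered too.*

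*Proof.* Each component of $G-H$ is joined to $H$ by at most one edge. Integrate out its unobserved variables. If the edge points into $H$, the result is an addition to one error variance. If it is $p\to v$ with $p\in H$, the result is a Gaussian likelihood for $X_p$, which is constant unless $v\in\operatorname{an}(W)$. Observing a child of $p$ with a suitable error variance supplies the same precision. At a source, this precision can be absorbed into the marginal distribution. □

From now on $q=(A,C\mid S)$, $q'=(A',C'\mid T)$ and $O=ACS$. A triple is *restricted* to a subgraph by intersecting its three sets with that subgraph.

**Lemma 5.2.** *Suppose $q\preceq q'$, and let $H$ be a connected subgraph. Then the same relation holds between the restrictions to $H$. It continues to hold if we attach to some vertices $p\in H$ a new leaf child belonging to $T$ only, provided that each such $p$ has a child $v\in\operatorname{an}(T)\setminus H$, with either $p\in S$ or $v\notin\operatorname{an}(O)$.*

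*Proof.* A test on $H$ is a test on $G$ in which all other vertices are zero.

A new leaf that is not a copy of its parent $p$ is zero or is linearly independent of everything else, so it can be ignored. Otherwise replace it by a retained directed path from $p$ through $v$ to $T$. The vertices of this path copy $Y_p$, so they vanish modulo $Y_T$. They either vanish modulo $Y_S$ or, apart from $p$, lie outside $O$. Neither value of $m_K$ changes. □

Let $P$ be a subtree of $\Theta$ with more than one node, whose leaves are vertices. For each collider of $P$ choose a *tail*, meaning a directed path that starts at the collider, possibly of length zero. Single connectedness makes the tails disjoint from each other and from $P$.

The *test of $P$* retains the edges of the tails and the edges $p\to v$ with $p,e_v\in P$. Its noisy vertices are the $v\in P$ with $e_v\notin P$. Each tail consists of copies of its collider, and all vertices outside $P$ and the tails are zero.

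**Lemma 5.3.** *In the test of $P$:*

(i) *If every equation node of $P$ has two neighbours in $P$, then modulo the span of the colliders the vertices of $P$ are non-zero and equal up to sign.*

(ii) *If every vertex of $P$ has at most two neighbours in $P$, then the leaves and colliders of $P$ satisfy exactly one linear relation up to scale, and it involves all of them.*

*Proof.* The relations among the vertices and colliders of $P$ are generated by the equations at the nodes $e_v\in P$.

In (i), once the colliders are set to zero, each equation identifies two vertices up to sign. These identifications form a tree, so the quotient has dimension one.

In (ii), each interior vertex occurs in exactly two equations. To eliminate it we must give those equations coefficients that agree up to a prescribed sign. Since $P$ is a tree, this determines one combination up to scale. Every leaf and collider occurs in just one equation, and so survives. □

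## 6 The main theorems

The comparison of conditioning sets is the case $A'=A$, $C'=C$ of the following theorem. The extra generality is used in the induction.

**Theorem 1.** *Let $G$ be a singly connected DAG. Let $q=(A,C\mid S)$ and $q'=(A',C'\mid T)$ be triples with $A'\subseteq A$ and $C'\subseteq C$. The following are equivalent.*

(a) *$I(q)\le I(q')$ in every Gaussian model on $G$.*

(b) *$I(q)-I(q')$ is bounded above over the Gaussian models on $G$.*

(c) *$q\preceq q'$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 4.1.

Assume (c) and fix a Gaussian model. We prove $I(q)\le I(q')$ by induction on $|V|$ and, for fixed $|V|$, on $|T\setminus S|$. By additivity we may assume that $G$ is connected. We may also assume that $A$ and $C$ are non-empty. Each of Steps 1–4 either finishes the proof by induction or yields an assumption for the later steps.

**Step 1: splitting at a vertex of $S$.** Suppose that $s\in S$ has a child and at least two neighbours. Exclude the case in which its only child is a leaf belonging to $T$.

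Let $H_0$ be the component containing $s$ when the edges out of $s$ are deleted. Let $H_1,\dots,H_k$ be the other components, each with $s$ and its edge from $s$ added back. Given $X_s$ these pieces are independent. Hence $I(q)$ is the sum of the informations of its restrictions to them. For $j\ge1$, the term for $H_j$ does not depend on the variance assigned to the source $s$.

Since $s\notin A'C'$, the pieces partition $A'$ and $C'$. Apply (3) to $q'$, with $H_0$ first, and then Lemma 5.1. For $j\ge1$ we obtain the restriction of $q'$ to $H_j$, with some variance at $s$. For $j=0$ we obtain its restriction to $H_0$, with a new leaf in $T$ attached to $s$ if $s$ has a proper descendant in $T$.

All these graphs have fewer vertices than $G$. Lemma 5.2 and induction give the inequality term by term. We may therefore assume:

(A1) Every vertex of $S$ is a sink, or is a source with one child, or has as its only child a leaf in $T$.

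**Step 2: removing a sink absent from $q'$.** Suppose that $v\notin A'C'T$ is a sink. Let $p_1,\dots,p_k$ be its parents and let $H_j$ be the component of $G-v$ containing $p_j$. Let $q_j,q_j'$ be the restrictions to $H_j$. By induction,
$$\lambda_j=\exp\{2I(q_j')-2I(q_j)\}\ge1.$$
Since $I(q')=\sum_jI(q'_j)$, we must show that
$$\exp\Big\{2I(q)-2\sum_jI(q_j)\Big\}\le\prod_j\lambda_j.\tag{4}$$
The left side is 1 if $v\notin O$. For the other cases put
$$\sigma_j(U)=\operatorname{Var}(X_{p_j}\mid X_{US\cap H_j}),\qquad\sigma(U)=\tau_v+\sum_j\sigma_j(U).$$

For a test on $H_j$, let $\gamma_j=m_K(q_j')-m_K(q_j)\ge0$. Let $\delta_j(U)$ be 0 if $Y_{p_j}$ lies in the span of $Y_{US\cap H_j}$, and 1 otherwise. Call $H_j$ *$A$-safe* if
$$\gamma_j\ge\delta_j(A)-\delta_j(AC)$$
in every test on $H_j$. Define *$C$-safe* symmetrically. We claim that
$$H_j\text{ is }A\text{-safe}\quad\Longrightarrow\quad\sigma_j(A)\le\lambda_j\sigma_j(AC).\tag{5}$$
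If $p_j\in AS$, both variances vanish. If $p_j\in C$, the test with no retained edges and only $p_j$ noisy shows that $H_j$ is not $A$-safe. If $p_j\notin O$, safety says that (c) still holds on $H_j$ after $p_j$ is added to $A$. Induction and (2) then give (5).

*Suppose $v\in A$*; the case $v\in C$ is symmetric. Extend any test on $H_j$ by retaining $p_j\to v$, so that $Y_v=Y_{p_j}$. Then (c) shows that $H_j$ is $A$-safe. By (2), the left side of (4) is $\sigma(A)/\sigma(AC)$. By (5) this is at most $\max_j\lambda_j$.

*Suppose $v\in S$.* By (1), the left side of (4) is
$$R=\frac{\sigma(A)\sigma(C)}{\sigma(\emptyset)\sigma(AC)}.$$
The same extension of tests now gives
$$\gamma_j\ge\delta_j(A)+\delta_j(C)-\delta_j(\emptyset)-\delta_j(AC).\tag{6}$$
It follows that
$$\sigma_j(A)\sigma_j(C)\le\lambda_j\sigma_j(\emptyset)\sigma_j(AC).\tag{7}$$
Indeed, the left side of (7) vanishes if $p_j\in O$. Otherwise (6) lets us apply induction on $H_j$ with $p_j$ added to $S$.

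If $H_i$ is not $A$-safe, some test on it has $\gamma_i=0$, $\delta_i(A)=1$ and $\delta_i(AC)=0$. Suppose that another piece $H_j$ is not $C$-safe, and take the corresponding test on $H_j$. Join the two tests by retaining $p_i\to v$ and $p_j\to v$. For $Y_v=Y_{p_i}+Y_{p_j}$ we have $\delta=\max(\delta_i,\delta_j)$. Thus $\delta(\emptyset)=\delta(A)=\delta(C)=1$ and $\delta(AC)=0$. This gives $m_K(q)=m_K(q')+1$, contrary to (c).

Consequently all the pieces are $A$-safe, or all are $C$-safe, or all but one are both. In the first case $R\le\sigma(A)/\sigma(AC)\le\max_j\lambda_j$. The second case is symmetric.

In the third case let $H_i$ be the exceptional piece, and put
$$\omega=\sigma-\sigma_i,\qquad w=\max\{\omega(A),\omega(C)\},\qquad\mu=\prod_{j\ne i}\lambda_j.$$
Then $w\le\omega(\emptyset)$, and (5) and its symmetric form give $w\le\mu\,\omega(AC)$. Hence
$$R\le\mu\,\frac{(\sigma_i(A)+w)(\sigma_i(C)+w)}{(\sigma_i(\emptyset)+w)(\sigma_i(AC)+w)}.\tag{8}$$
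Combining $(\sigma_i(\emptyset)-\sigma_i(A))(\sigma_i(\emptyset)-\sigma_i(C))\ge0$ with (7) gives
$$\sigma_i(A)+\sigma_i(C)\le\sigma_i(\emptyset)+\lambda_i\sigma_i(AC).$$
(This is trivial if $\sigma_i(\emptyset)=0$.) Regard the numerator and denominator in (8) as polynomials in $w$. Each coefficient of the numerator is at most $\lambda_i$ times the corresponding coefficient of the denominator. So $R\le\mu\lambda_i$, which is (4).

We may therefore assume that every sink lies in $A'C'T$. Together with (A1) this gives:

(A2) Every vertex of $S$ that has a parent lies in $\operatorname{an}(T)$.

**Step 3: vertices outside $\operatorname{an}(O)$.** Let $H_1,\dots,H_k$ be the components of the subgraph induced by $\operatorname{an}(O)$. They are independent, so $I(q)$ is the sum of the informations of its restrictions.

Apply (3) to $q'$, and then Lemma 5.1. No edge points into $H_j$, so its error variances are unaltered. A child outside $H_j$ is not in $\operatorname{an}(O)$, so it is an ancestor of $TE_j$ only if it is an ancestor of $T$. The new leaves therefore satisfy the condition of Lemma 5.2.

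The enlarged $H_j$ has fewer vertices than $G$ unless every component of $G-H_j$ is a single vertex of $T$. By induction we may therefore assume:

(A3) Every vertex outside $\operatorname{an}(O)$ is a leaf in $T$ whose parent is in $\operatorname{an}(O)$.

**Step 4: adding a vertex of $T$ to $S$.** Suppose $t\in T\setminus S$, and put $q^t=(A\setminus t,\,C\setminus t\mid St)$. We show that $I(q)\le I(q^t)$ and that $q^t\preceq q'$. Induction on $|T\setminus S|$ then finishes the proof.

Suppose $I(q)>I(q^t)$. If $t\notin O$, Lemma 3.1 supplies a fork at $t$. If $t\in A$, the difference equals $I(t,C\mid S)$, so $t$ is d-connected to $C$ given $S$. The case $t\in C$ is symmetric. In each case we have an $S$-supported subtree $P$ that avoids $S$ and contains $t$, a vertex of $A$ and a vertex of $C$. Each of its equation nodes has two neighbours in $P$.

By (A2), each collider of $P$ has a tail meeting both $S$ and $T$. In the resulting test, $Y_S$ spans the same space as the colliders. Lemma 5.3(i) gives $m_K(q)=1$. It also shows that $Y_T$ spans everything, because $t\in P$. So $m_K(q')=0$, contrary to (c).

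To prove $q^t\preceq q'$, take any test. Let $u=t$ if $t\in\operatorname{an}(O)$, and otherwise let $u$ be the parent of $t$. By (A3), $u\in\operatorname{an}(O)$. If $Y_t\ne Y_u$, then $t$ is a leaf outside $O$ whose value is zero or is linearly independent of all the others. In that case $m_K(q^t)=m_K(q)\le m_K(q')$.

Now suppose $Y_t=Y_u$. Discard all retained edges out of $u$, except $u\to t$ when $u\ne t$. Each $Y_v$ changes by a multiple of $Y_t$, so $m_K(q^t)$ and $m_K(q')$ are unchanged. By additivity we may treat each component of the new test separately. In a component that does not contain $u$ we have $Y_t=0$, and again $m_K(q^t)=m_K(q)\le m_K(q')$.

To the component containing $u$, add a retained directed path from $u$ to a vertex $o\in O$. By single connectedness the path meets the component only at $u$. Its vertices copy $Y_t$, so $m_K(q^t)$ and $m_K(q')$ are again unchanged. Since now $Y_t=Y_o$ with $o\in ACS$, the chain rule gives $m_K(q^t)\le m_K(q)$. This is at most $m_K(q')$ by (c).

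We may therefore assume $T\subseteq S$.

**Step 5: removing the remaining vertices.** Now $A'C'T\subseteq O$. We claim that no $O$-supported subtree $P$ has all three of the following properties:

- every vertex of $P$ has at most two neighbours in $P$;
- the vertices of $P$ in $O$ are exactly its leaves;
- its leaves meet each of $A$, $C$ and $O\setminus A'C'T$.

Given such a $P$, stop each tail at its first vertex in $O$. By Lemma 5.3(ii), the vertices of $O$ on $P$ and its tails form a minimal linearly dependent set. This set meets $A$ and $C$, so $m_K(q)=1$. Its intersection with $A'C'T$ is a proper subset, hence independent, so $m_K(q')=0$. This contradicts (c) and proves the claim.

Let $x\in A\setminus A'$. If $I(x,C\mid S\cup(A\setminus x))>0$, a d-connecting path from $x$ to $C$, stopped at its first vertex in $C$, contradicts the claim. So deleting $x$ from $A$ leaves $I(q)$ unchanged. It does not increase any $m_K(q)$, so (c) persists, and with it the claim. Repeating this for $A$ and for $C$, we reach $A=A'$ and $C=C'$.

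Finally, let $s\in S\setminus T$ and $T\subseteq Z\subseteq S\setminus s$. Suppose there is a junction at $s$ for $(A,C\mid Z)$. By (A1), no vertex of $S$ is interior to a path of $\Theta$ from $s$ to $AC$. The junction therefore has all three properties above, which is impossible. Lemma 3.2 gives $I(A,C\mid Zs)\le I(A,C\mid Z)$. Deleting the vertices of $S\setminus T$ one at a time yields $I(q)\le I(q')$. □

**Theorem 2.** *Whether $q\preceq q'$ can be decided with $O(|V|)$ arithmetic operations. A violating test, if one exists, can be found within the same bound.*

*Proof.* Fix a test. Let $L(U)$ be the space of $y\in\mathbb R^V$ that vanish on $U$ and satisfy $y_v=\sum_{p\to v\text{ retained}}y_p$ for every $v\notin N$. Then $r_K(U)=|N|-\dim L(U)$. So $m_K(q')-m_K(q)$ is a signed sum of $\dim L(U)$ over eight fixed sets $U$.

Root each component of $\Theta$ and assemble it from the leaves, attaching one subtree at a time. An assembled part interacts with the remainder through one linear form: a single variable, or a partial sum in one equation. For each of the eight sets, record one bit saying whether this form vanishes on the solution space of the part.

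Each assembly step adds two such forms, equates them, sets one to zero, discards one, or introduces a free variable. The new bits and the change in each dimension depend only on the old bits and on the local choices in the test.

It therefore suffices to store, for each of the $2^8$ bit patterns, the least attainable value of the signed sum. There are $O(|V|)$ steps of constant cost. The relation $q\preceq q'$ holds exactly when the final minimum is non-negative. Backtracking gives a minimizing test. □

## 7 Multiply connected DAGs and longer inequalities

Theorem 1 fails without single connectedness. Take the edge $a\to c$ together with the path $a\to t_1\leftarrow s\to t_2\leftarrow c$. Let $T=\{t_1,t_2\}$ and $S=Ts$.

If a test has $m_K(a,c\mid S)=1$, then $Y_a$ and $Y_c$ are non-zero modulo $Y_S$. So each $t_i$ is noisy or lacks its edge from $\{a,c\}$. The span of $Y_S$ then meets the span of $Y_a,Y_c$ only in zero, and $m_K(a,c\mid T)=1$ as well. Thus (c) holds. But with $b_{ca}=-1/3$ and all other parameters equal to 1, we have $\rho_{ac|T}=0\ne\rho_{ac|S}$.

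Even in a singly connected DAG, tests do not decide inequalities with three terms. Let $x$ have parents $u_1,u_2$ and children $a,c$. Every test satisfies
$$m_K(a,c\mid\emptyset)\le m_K(a,c\mid u_1)+m_K(a,c\mid u_2),$$
which is an instance of Ingleton's rank inequality. Indeed, if the left side is 1 then $Y_a=Y_c=Y_x\ne0$, and $Y_x$ cannot be a multiple of both $Y_{u_1}$ and $Y_{u_2}$.

In the Gaussian model with unit coefficients and $\tau_a=\tau_c=1$,
$$e^{2I(a,c\mid Z)}=1+\frac{\nu^2}{1+2\nu},\qquad\nu=\operatorname{Var}(X_x\mid X_Z),\quad Z\subseteq\{u_1,u_2\}.$$
Take $\tau_{u_1}=\tau_{u_2}=1/10$ and let $\tau_x\to0$. The corresponding inequality for $I$ would require $36/35\le(121/120)^2$, which is false.

## 8 Discussion

For any two sets of vertices in a singly connected Gaussian DAG, we have determined which conditioning sets can be compared from the graph alone. When a comparison fails, it fails by an unbounded amount. The result depends only on covariances. It therefore holds for Wilks' ratio $\prod_i(1-\rho_i^2)$ in any linear model on $G$ with uncorrelated errors of finite positive variance.

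We do not know whether Theorem 1 remains true for two arbitrary triples, without the inclusions $A'\subseteq A$ and $C'\subseteq C$. By Lemma 4.1, condition (c) is still necessary there. We have also not considered the ordering of individual canonical correlations.

## 9 Appendix

Root the component of $\Theta$ containing $z$ at $z$. Call the neighbours of a node that lie further from the root its *successors*. For $U\subseteq V$ define precisions in $[0,\infty]$ by
$$\pi_v(U)=\begin{cases}\infty,&v\in U,\\ \sum_y\pi_y(U),&v\notin U,\end{cases}\qquad\frac1{\pi_{e_v}(U)}=\tau_v+\sum_y\frac1{\pi_y(U)},$$
where each sum runs over successors. This is Gaussian belief propagation [9] with unit coefficients. Integrating out variables from the leaves gives $\operatorname{Var}(X_z\mid X_U)=1/\pi_z(U)$.

Each $\pi_x(U)$ is non-decreasing in $U$. Among the successors of $e_v$, only $v$ can have precision zero, and this happens exactly when $v\notin\operatorname{an}(U)$. Call a path leading away from the root *$U$-live* if, at each of its equation nodes, every successor off the path has $\pi(U)>0$. A $U$-live path from $z$ to a vertex is $U$-supported. A fork or junction *from a node $x$* is defined as in Section 3, using live paths that start at $x$ and lead away from the root.

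We use two facts.

**(F1)** *If $U\subseteq W$ and $\pi_x(U)\ne\pi_x(W)$, there is a $U$-live path from $x$ to a vertex of $W\setminus U$, with no earlier vertex in $W$.*

To find it, move repeatedly to a successor whose precision differs between $U$ and $W$, and stop on reaching $W$. If an equation node on the way has a successor with $\pi(U)=0$, the precision of that successor must differ, and we choose it.

**(F2)** *Suppose $x_0\le x_1,x_2\le x_3$ in $[0,\infty]$ and $x_1+x_2\ge x_0+x_3$. Then $h(x_1)+h(x_2)\ge h(x_0)+h(x_3)$ for concave non-decreasing $h$.*

For finite values this follows from concavity and monotonicity. If $x_3=\infty$, then $x_1$ or $x_2$ equals $x_3$. We apply (F2) to $h_p(x)=1/(p+1/x)$, with $p\ge0$, and to the logarithm.

Write $\pi^0,\pi^A,\pi^C,\pi^{AC}$ for the precisions at $Z,ZA,ZC,ZAC$, and put $\nu=1/\pi$.

**Proof of Lemma 3.1.** We show, by induction from the leaves, that a node with no fork from it satisfies
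$$\nu^A+\nu^C\ge\nu^0+\nu^{AC}.\tag{9}$$

Consider an equation node. If all its successors have $\pi^0>0$, a fork from any of them would extend to the node. So they all satisfy (9), and we add. If one successor has $\pi^0=0$, a fork from that successor would still extend, so it satisfies (9). Hence it has $\nu^A=\infty$ or $\nu^C=\infty$. The equation node inherits this, and so satisfies (9).

Consider a vertex $v$. If $v\in Z$, all terms vanish. If $v\in A$, then $\pi_v^C=\pi_v^0$, since otherwise (F1) gives a fork whose last common node is $v$. So (9) holds, and likewise if $v\in C$.

For any other $v$, call a successor $A$-sensitive if $\pi^A\ne\pi^0$ there, and define $C$-sensitive similarly. If either kind is absent, (9) follows from monotonicity. Two different successors, one of each kind, would give a fork by (F1).

There remains the case in which exactly one successor $y$ is sensitive. It has no fork from it, so it satisfies (9). Let $p$ be the sum of $\pi^0$ over the other successors. Then $\nu_v=h_p(\nu_y)$ for the superscripts $0,A,C$, while $\nu_v^{AC}\le h_p(\nu_y^{AC})$. Now (F2) gives (9).

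At the root, (F2) for the logarithm gives $\nu_z^A\nu_z^C\ge\nu_z^0\nu_z^{AC}$. The lemma follows from (1). □

**Proof of Lemma 3.2.** We show in the same way that a node with no junction from it satisfies
$$\pi^A+\pi^C\ge\pi^0+\pi^{AC}.\tag{10}$$

At a vertex of $ACZ$ the left side is infinite. At any other vertex, no successor has a junction from it, and we add.

At an equation node, (10) is trivial if $\pi^{AC}=0$. Otherwise every successor has $\pi^{AC}>0$, so none has a junction from it. This time call a successor $A$-sensitive if $\pi^C\ne\pi^{AC}$, and $C$-sensitive if $\pi^A\ne\pi^{AC}$. If either kind is absent, (10) follows from monotonicity. Two different successors, one of each kind, would give a junction by (F1).

So suppose exactly one successor $y$ of the node $e_v$ is sensitive. Let $p$ be $\tau_v$ plus the sum of $\nu^{AC}$ over the other successors. Then $\pi_{e_v}=h_p(\pi_y)$ for the superscripts $A,C,AC$, while $\pi_{e_v}^0\le h_p(\pi_y^0)$. Now (F2) gives (10).

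At the root, (F2) gives $\pi_z^A\pi_z^C\ge\pi_z^0\pi_z^{AC}$. The lemma follows from (1). □
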